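# A uniformly convex space in which logistic regression cannot preserve privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Euclidean regularization limits the influence of each example on logistic regression, and Chaudhuri and Monteleoni used this to learn privately. They asked whether other ways of preventing overfitting help with privacy too. We show that the connection can fail completely, even for regularization by a uniformly convex norm.

For every $q>2$, we construct a Banach space whose norm satisfies the same Clarkson inequality as the norm of $\ell_q$. In this space, regularized logistic regression on $n$ examples has sensitivity at most $2(n\lambda)^{-1/(q-1)}$, and excess risk $O(n^{-1/q})$ against the unit ball. Yet for every $n$ and $\epsilon$, every $(\epsilon,\delta)$-differentially private learner has worst-case expected error at least $\frac12-8n\delta$ on distributions that are separable with margin $1/50$. The learner may output any predictor and use unlimited time. The exponent is sharp: at $q=2$ the inequality forces a Hilbert space, where private learning is known to be possible.

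The same construction embeds every sequence of finite connected graphs of bounded degree, with girth tending to infinity, coarsely into a uniformly convex Banach space. In particular, not every expander is a super-expander.

## 1 Introduction

Chaudhuri and Monteleoni [10] showed that logistic regression with a Euclidean penalty of strength $\lambda$ moves by at most $2/(n\lambda)$ when one of its $n$ examples is replaced. They concluded that regularization serves privacy as well as generalization, and asked how far this extends. In the Euclidean case the conclusion has since been strengthened. If the learner need not keep the norm of its output bounded, it can learn privately from a number of examples that does not depend on the dimension [15, 2, 4].

The sensitivity bound uses only the uniform convexity of the norm. This property also gives dimension-free generalization [7] and online learning [25]. It is therefore natural to expect that uniform convexity gives dimension-free privacy, once a suitable way of adding noise is found.

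We prove that it does not. Our contributions are the following.

First, we give an explicit construction of uniformly convex norms (Theorem 2). It starts from a family of kernels that are nearly positive semidefinite on small sets, and whose narrow members are nearly positive semidefinite everywhere. It realizes a wide kernel of the family, approximately, as a pairing between bounded vectors and bounded functionals.

Second, we apply the construction to a flat torus. For each $q>2$ we obtain a space with Clarkson exponent $q$ in which large-margin data are easy to learn without privacy. When $\delta=o(1/n)$, however, no private learner does appreciably better than guessing in the worst case, whatever the values of $n$ and $\epsilon$ (Theorem 3).

Third, we apply the construction to graphs of large girth, and obtain expanders that embed coarsely into a uniformly convex space (Theorem 4). Whether such expanders exist is a long-standing question in metric geometry [19, 22], and we know of no earlier answer.

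Our norms are built for these purposes. The results concern what uniform convexity can guarantee, and are not lower bounds for the norms commonly used in practice.

### 1.1 Overview and related work

The hard learning problem is to recognize points near a hidden location on a high-dimensional torus. The output distribution of a private learner can be approximated from a large enough sample. It therefore changes little when the location moves by less than that sample can resolve. On a suitable torus these small moves form an expander, so the output is almost independent of the location.

The main difficulty is to make this problem linear in a uniformly convex space. Small subsets of the torus are nearly Euclidean, but the torus as a whole is not. We measure a function by its largest Hilbert norm on a set of $s$ points, and average over $s$ with a slowly decaying weight. Two test sets can be merged by increasing $s$, and this gives uniform convexity.

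**Privacy and learning.** Differential privacy is due to Dwork *et al.* [13]. The methods of [10] were refined in [11]. Dimension-dependent lower bounds are known for private convex optimization [5, 3], but they concern learners that must return a parameter in a given set. They already hold in Hilbert space, where unrestricted learners avoid them.

Private and online learnability coincide for binary classes [1]. Golowich [14] extended the implication from online to private learning to real-valued classes under a growth condition. The closest work to ours is the recent preprint [26], which separates the two notions using partial binary classes built from random graphs. Online learnability is a condition on one class of functions. Uniform convexity constrains all their linear combinations at every scale, and our class is the whole unit ball of such a norm.

**Additional related work.** Lafforgue [17] and Mendel and Naor [19] constructed super-expanders, which embed coarsely into no uniformly convex space. Ozawa [21] and Pisier [22] identified large families of spaces that contain no expanders at all.

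Several of our ingredients have precedents. Khot and Naor [16] used flat tori to prove non-embeddability results. Charikar, Makarychev and Makarychev [9] exploited the gap between the local and global geometry of graphs of large girth. The shape of our norm is inspired by Lorentz norms and by the interpolation spaces of Pisier and Xu [23]. Lemma 5 is a crude form of known implications from privacy to bounded max-information and distributional stability [24, 8].

## 2 Uniform convexity and the $(\epsilon,\delta)$-differential privacy model

Classifiers $w$ lie in a real Banach space $W$. An example is a pair $(x,y)$, where $x\in W^*$ has dual norm $\|x\|_*\le 1$ and $y\in\{-1,1\}$. We write $|\cdot|$ for Euclidean length or cardinality, and $e_v$ for a coordinate vector. Logarithms are natural, and PSD means symmetric positive semidefinite.

**Definition 1** *For $q\ge2$, a norm is $q$-Clarkson if, for all $w$ and $w'$,*
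$$\frac{\|w+w'\|^q+\|w-w'\|^q}{2}\ \ge\ \|w\|^q+\|w'\|^q .$$

Such a norm is uniformly convex. The norm of $\ell_q$ is $q$-Clarkson [12], and the property passes to $\ell_q$-direct sums. For $q=2$, applying the inequality also to the pair $w+w'$, $w-w'$ gives the parallelogram law, so $W$ is a Hilbert space.

A *predictor* is any real function $h$ on the dual unit ball. For a distribution $P$ of examples, let
$$L_P(h)=\mathbf E\log(1+e^{-yh(x)}),\qquad \mathrm{err}_P(h)=\Pr[\operatorname{sgn}h(x)\ne y],$$
where $\operatorname{sgn}0=1$. We identify $w$ with the predictor $x\mapsto\langle w,x\rangle$. We say that $P$ is *separable with margin $\gamma$* if some $w$ with $\|w\|\le1$ satisfies $y\langle w,x\rangle\ge\gamma$ almost surely.

**Privacy Definition.** A learner is a randomized map from databases of $n$ examples to predictors. We require only that the values of its output on each finite set are random variables.

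**Definition 2** *A learner $M$ is $(\epsilon,\delta)$-differentially private if, for all databases $D,D'$ that differ in one example and all events $A$,*
$$\Pr[M(D)\in A]\le e^\epsilon\Pr[M(D')\in A]+\delta .$$

The model of [10] is the case $\delta=0$.

## 3 A Simple Algorithm

We first record that the sensitivity argument of [10] works in every $q$-Clarkson space. This section is standard, and the algorithm is not private.

**Algorithm 1:** Given $D=((x_1,y_1),\dots,(x_n,y_n))$ and $\lambda>0$, output the minimizer $w_D$ of
$$\Phi_D(w)=\lambda\|w\|^q+\frac1n\sum_{i=1}^n\log(1+e^{-y_i\langle w,x_i\rangle}).$$

The minimizer exists and is unique, by uniform convexity.

**Theorem 1** *Let the norm of $W$ be $q$-Clarkson. If $D$ and $D'$ differ in one example, then*
$$\|w_D-w_{D'}\|\le 2(n\lambda)^{-1/(q-1)}.$$
*If $D\sim P^n$, $\|w_0\|\le B$ and $\lambda=B^{1-q}n^{-1/q}$, then $\mathbf E L_P(w_D)\le L_P(w_0)+3Bn^{-1/q}$.*

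PROOF: Let $\rho=\|w_D-w_{D'}\|/2$. Apply Definition 1 and the convexity of the loss at the midpoint of $w_D$ and $w_{D'}$. Since $w_D$ is the minimizer, this gives $\Phi_D(w_{D'})-\Phi_D(w_D)\ge2\lambda\rho^q$. Add the same inequality with the databases exchanged. The function $\Phi_D-\Phi_{D'}$ is $(2/n)$-Lipschitz, so $4\lambda\rho^q\le4\rho/n$. This proves the first claim.

Each loss is 1-Lipschitz in $w$, so the expected gap between the population and training losses of $w_D$ is at most the sensitivity [7]. The training loss of $w_D$ exceeds that of $w_0$ by at most $\lambda B^q$. Substituting $\lambda$ proves the second claim. $\square$

**Learning Performance.** If $P$ is separable with margin $1/50$, some vector of norm at most $B$ has loss at most $e^{-B/50}$. With $B=50\log n$, Algorithm 1 therefore has expected loss, and hence expected error, $O(n^{-1/q}\log n)$ on every such $P$.

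## 4 A New Norm

Fix $q>2$ and put $\theta=1-2/q\in(0,1)$. Let $V$ be a finite set, and let $t:V\times V\to[0,\infty)$ be symmetric and zero on the diagonal. Let $E_\mu$ be the matrix with entries $e^{-\mu t(u,v)}$.

**Definition 3** *For $\mu_0\ge1$ and an integer $N\ge1$, the function $t$ is $(\mu_0,N)$-admissible if both of the following hold.*

- **(L)** *For every $\mu\ge1$, every principal submatrix of $E_\mu+I$ with at most $N+1$ rows is PSD.*
- **(G)** *For every $\mu\ge\mu_0$, there is a PSD matrix $G_\mu$ whose entries are within $1/N$ of those of $E_\mu$.*

If $E_1$ were PSD, it would be a matrix of inner products of unit vectors. The next theorem draws a similar conclusion from admissibility. It is essential that the constants in its conclusion do not depend on $\mu_0$.

**Theorem 2** *For every $q>2$ and $\mu_0\ge1$ there is a number $N_0$ with the following property. If $t$ is $(\mu_0,N)$-admissible and $N\ge N_0$, then there are a $q$-Clarkson norm on $\mathbf R^V$ and vectors $(f_u)_{u\in V}$ such that:*

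1. *$\|w\|_\infty\le\sqrt5\,\|w\|$ for all $w$, and $\|f_u\|\le9$ for all $u$.*
2. *$|f_u(v)-e^{-t(u,v)}|\le1/100$ for all $u,v$.*
3. *If $N^{-1/2}\le\zeta\le1/3$ and $|t(u,v)-t(u',v)|\le\zeta$ for all $v$, then $\|f_u-f_{u'}\|\le17(3\zeta)^{\theta/4}$.*

To use (G), we must replace $e^{-t}$ by a combination of exponentials with large exponents. We do this in stages, so that the approximation errors shrink much faster than the coefficients grow. Put $\beta=e^{-20/\theta}$ and $\kappa=\beta/2$.

**Lemma 1** *There are finite sums $\varphi_i(t)=\sum_\mu a_{i\mu}e^{-\mu t}$, for $i\ge0$, with the following properties on $t\ge0$.*

- **(a)** *$\varphi_0(t)=e^{-t}$. Each $\varphi_i$ is 2-Lipschitz and has $\varphi_i(0)=1$.*
- **(b)** *Every exponent $\mu$ in $\varphi_i$ is at least $1+i\kappa$.*
- **(c)** *$A_i:=\sum_\mu|a_{i\mu}|\le81^{2^i}$.*
- **(d)** *$0\le\varphi_i-\varphi_j\le2\beta^{2^{i+1}}$ whenever $j\ge i$.*

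The proof is in the appendix. Set $J=\lceil\mu_0/\kappa\rceil$ and $N_0=(100A_J)^{4/\theta}$. By (b), condition (G) applies to every exponent of $\varphi_J$.

**Construction 1:**

1. Form the matrices
$$H=\sum_{i=0}^J2^{-i-1}\sum_\mu\frac{|a_{i\mu}|}{A_i}(E_\mu+I),\qquad G=\sum_\mu\frac{|a_{J\mu}|}{A_J}G_\mu .$$
For real $s>0$, let $K_s=I+G+H$ if $s\le N$, and $K_s=I+G$ if $s>N$.

2. For $F\subseteq V$ with $|F|\le s$, let
$$\|w\|_{s,F}=\max\{\langle w,x\rangle:\ \operatorname{supp}x\subseteq F,\ x^TK_sx\le1\},\qquad \nu_s(w)=\max_{|F|\le s}\|w\|_{s,F}.$$

3. Define
$$\|w\|^2=\theta\int_0^\infty\nu_s(w)^2\,s^{-1-\theta}\,ds,\qquad f_u=\sum_\mu a_{J\mu}G_\mu e_u .$$

Suppose $|F|\le s$. By (L) and (G), each summand of $K_s$ is PSD on $F$. Hence $K_s\succeq I$ on $F$, and $\|\cdot\|_{s,F}$ is a seminorm that obeys the parallelogram law.

We have $\nu_s=0$ for $s<1$, and $\nu_s(w)\le\min(|w|,\sqrt s\,\|w\|_\infty)$ for all $s$. The diagonal entries of $K_s$ are at most 5, so $\nu_s(w)\ge\|w\|_\infty/\sqrt5$ for $s\ge1$. Since $\theta\int_1^\infty s^{-1-\theta}ds=1$, Step 3 defines a norm, and $\|w\|_\infty\le\sqrt5\|w\|$.

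**Lemma 2** *The norm of Construction 1 is $q$-Clarkson.*

PROOF: Suppose that $s'\le s$, $F'\subseteq F$, $|F'|\le s'$ and $|F|\le s$. The matrix $K_{s'}-K_s$ is either zero or $H$. In the second case $s'\le N$, so $H$ is PSD on $F'$. In both cases $\|\cdot\|_{s',F'}\le\|\cdot\|_{s,F}$.

Now take nonzero $w,w'$, and fix $\tau\in(0,1)$ and $s>0$. Choose $F_1$ attaining $\nu_{(1-\tau)s}(w)$ and $F_2$ attaining $\nu_{\tau s}(w')$. Their union $F$ has at most $s$ elements. By the parallelogram law for $\|\cdot\|_{s,F}$,
$$\frac{\nu_s(w+w')^2+\nu_s(w-w')^2}{2}\ \ge\ \|w\|_{s,F}^2+\|w'\|_{s,F}^2\ \ge\ \nu_{(1-\tau)s}(w)^2+\nu_{\tau s}(w')^2 .$$
Integrate against $\theta s^{-1-\theta}ds$, and change variables on the right:
$$\frac{\|w+w'\|^2+\|w-w'\|^2}{2}\ \ge\ (1-\tau)^\theta\|w\|^2+\tau^\theta\|w'\|^2 .$$
Let $Z=\|w\|^q+\|w'\|^q$ and $\tau=\|w'\|^q/Z$. Since $q\theta+2=q$, the right side equals $Z^{1-\theta}=Z^{2/q}$. Raise both sides to the power $q/2$, and use the convexity of that power on the left. $\square$

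**Lemma 3** *For all $u\in V$ and $s\ge1$, we have $\nu_s(f_u)\le6s^{\theta/4}$.*

PROOF: By (G) and the choice of $N_0$,
$$|f_u(v)-\varphi_J(t(u,v))|\le\frac{A_J}{N}\le\frac1{100\sqrt N}.\tag{1}$$
Let $x$ have at most $s$ nonzero coordinates and satisfy $x^TK_sx\le1$. Each summand of $K_s$ then contributes a number in $[0,1]$ to this quadratic form.

Suppose first that $s>N$. Apply the Cauchy–Schwarz inequality to each $G_\mu$, whose diagonal entries are at most 2, and then to the sum over $\mu$:
$$|\langle f_u,x\rangle|\le\sqrt2\sum_\mu|a_{J\mu}|(x^TG_\mu x)^{1/2}\le\sqrt2A_J(x^TGx)^{1/2}\le s^{\theta/4}.$$

Now suppose that $s\le N$. Let $i$ be the least index in $\{0,\dots,J\}$ with $\beta^{2^{i+1}}\le1/s$, or $i=J$ if there is none. Then $|\varphi_i-\varphi_J|\le2/s$. If $i\ge1$, then $\beta^{2^i}>1/s$, so $2^i<(\theta/20)\log s$ and
$$2^{i+1}A_i^2\le(2\cdot81^2)^{2^i}\le e^{10\cdot2^i}\le s^{\theta/2}.$$
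Since $A_0=1$, we have $2^{i+1}A_i^2\le2s^{\theta/2}$ in every case.

Put $g=\sum_\mu a_{i\mu}(E_\mu+I)e_u$. Since $\varphi_i(0)=1$, we have $g=\varphi_i(t(u,\cdot))+e_u$. By (L), each $E_\mu+I$ is PSD on $\{u\}\cup\operatorname{supp}x$. The same two applications of Cauchy–Schwarz give
$$|\langle g,x\rangle|\le\sqrt2A_i\,(2^{i+1}x^THx)^{1/2}\le2s^{\theta/4}.$$
By (1), $f_u=g-e_u+r$, where $\|r\|_\infty\le2/s+N^{-1/2}\le3/\sqrt s$. As $|x|\le1$ and $\|x\|_1\le\sqrt s$, we obtain $|\langle f_u,x\rangle|\le2s^{\theta/4}+1+3\le 6s^{\theta/4}$. $\square$

PROOF: (Of Theorem 2) Lemma 2 gives the Clarkson inequality. Lemma 3 gives $\|f_u\|^2\le36\,\theta\int_1^\infty s^{-1-\theta/2}ds=72$, which completes part 1. Part 2 follows from (1) and the bound $|\varphi_0-\varphi_J|\le2\beta^2$, because $N\ge10^8$ and $\beta\le e^{-20}$.

For part 3, put $\xi=3\zeta\le1$. By (1) and Lemma 1(a), $\|f_u-f_{u'}\|_\infty\le\xi$. Thus $\nu_s(f_u-f_{u'})^2\le s\xi^2\le\xi$ for $s\le1/\xi$. Using Lemma 3 for larger $s$,
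$$\|f_u-f_{u'}\|^2\le\xi+144\,\theta\int_{1/\xi}^\infty s^{-1-\theta/2}ds=\xi+288\,\xi^{\theta/2}\le289\,\xi^{\theta/2}.\qquad\square$$

## 5 Learning Lower Bounds

We now show that the guarantee of Algorithm 1 has no private counterpart.

**Theorem 3** *For every $q>2$ there is a separable Banach space $W$ with a $q$-Clarkson norm such that the following holds. Let $n\ge1$, $\epsilon,\delta\ge0$ and $\eta>0$. For every $(\epsilon,\delta)$-differentially private learner $M$ on $n$ examples, there is a finitely supported distribution $P$, separable with margin $1/50$, such that*
$$\mathbf E_{D\sim P^n}\,\mathrm{err}_P(M(D))\ \ge\ \tfrac12-8n\delta-\eta .$$
*There is also such a distribution with $\mathbf E\,L_P(M(D))\ge\log2-16n\delta-2\eta$.*

The values $1/2$ and $\log2$ are those of random guessing. The scale $\delta\approx1/n$ cannot be improved. Indeed, running Algorithm 1 on $C$ randomly selected examples is $(0,C/n)$-differentially private, and has small error when $C$ is a large constant.

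We use the Conway–Thompson theorem [20, Chapter II, Theorem 9.5] in the following form. For all large $m$, there is a lattice $\Lambda\subset\mathbf R^m$, equal to its dual lattice, whose nonzero vectors have length at least $\sqrt m/5$. The torus $\mathbf T=\mathbf R^m/\Lambda$ has volume one. We write $\operatorname{dist}$ for its quotient metric.

We need two more lemmas, both proved in the appendix.

**Lemma 4** *Fix $R\ge1$ and an integer $N\ge1$. For all large $m$ and every finite $V\subset\mathbf T$, the function $t=\operatorname{dist}^2/R^2$ is $(300R^2,N)$-admissible on $V$.*

**Lemma 5** *Let $M$ be an $(\epsilon,\delta)$-differentially private algorithm on $n$ examples with finitely many outputs, and let $p_D$ be the law of $M(D)$. Let $D_1,\dots,D_k$ be independent with law $P^n$, and put $Q=\mathbf E\,p_{D_1}$. Then, in total variation distance,*
$$\mathbf E\,\mathrm{TV}\Big(\frac1k\sum_{j=1}^kp_{D_j},\,Q\Big)\le2n\delta+\frac12\sqrt{\frac{(2e^\epsilon)^n}{k}} .$$

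PROOF: (Of Theorem 3) We first build a finite-dimensional space for given $n$, $\epsilon$ and $\eta$.

*The space.* Choose an integer $k\ge16(2e^\epsilon)^n/\eta^2$, and put $r=\sqrt{kn}$ and $R=20r$. Take an integer $N\ge N_0(q,300R^2)$. Finally, take $m$ large in terms of all these numbers.

Let $V\subset\mathbf T$ be a finite set within distance 1 of every point. Write $[z]$ for a nearest point of $V$ to $z$, with ties broken in a fixed order. By Lemma 4, Theorem 2 applies to $t=\operatorname{dist}^2/R^2$, and gives a norm on $\mathbf R^V$ and vectors $f_u$.

*The distributions.* Put $\sigma=r/\sqrt m$. For $\omega\in\mathbf T$, define $P_\omega$ as follows. Draw a standard Gaussian $g\in\mathbf R^m$, a uniform $U\in\mathbf T$ and a uniform sign $y$, independently. Set
$$a=[\omega+\sigma g],\qquad b=[U],\qquad x=\frac y5\,(e_a-e_b).$$
By Theorem 2(1), $\|x\|_*\le2\sqrt5/5<1$, and $w_\omega=f_{[\omega]}/9$ has norm at most one.

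If $|g|\le2\sqrt m$, then $\operatorname{dist}([\omega],a)\le2r+2\le4r$. In that case $t([\omega],a)\le1/25$ and $f_{[\omega]}(a)\ge0.95$. If $\operatorname{dist}(\omega,U)\ge3R+2$, then $t([\omega],b)\ge9$ and $f_{[\omega]}(b)\le0.02$. When both events occur,
$$y\langle w_\omega,x\rangle\ge0.93/45>1/50 .$$
Both events have probability tending to one as $m\to\infty$, uniformly in $\omega$. For the second, this is because the volume of a Euclidean ball of fixed radius tends to zero.

Let $P'_\omega$ be $P_\omega$ conditioned on $y\langle w_\omega,x\rangle\ge1/50$. For large $m$,
$$\mathrm{TV}(P_\omega,P'_\omega)\le\frac{\eta}{2(n+1)}.\tag{2}$$

Only finitely many vectors $x$ occur. By post-processing, we may assume that $M$ outputs a labelling of this finite set. Let $Q_\omega$ be the law of its output when the database is drawn from $P_\omega^n$.

*Nearby locations give similar outputs.* Draw $\omega$ uniformly, and generate $kn$ examples from $P_\omega$ using Gaussians $g_1,\dots,g_{kn}$. Let $\bar g$ be the mean of these Gaussians, and put
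$$\omega'=\omega+2\sigma\bar g,\qquad g_i'=g_i-2\bar g .$$
The map $(g_i)\mapsto(g_i')$ is an orthogonal reflection, so the $g_i'$ are independent standard Gaussians. Given all the $g_i$, the point $\omega'$ is uniform, so it is independent of the $g_i'$. Also $\omega'+\sigma g_i'=\omega+\sigma g_i$. Thus, given $\omega'$, the same $kn$ examples are independent draws from $P_{\omega'}$.

Split the examples into $k$ databases. By Lemma 5, the one distribution $\frac1k\sum_jp_{D_j}$ has expected distance at most $2n\delta+\eta/8$ from each of $Q_\omega$ and $Q_{\omega'}$. Hence
$$\mathbf E\,\mathrm{TV}(Q_\omega,Q_{\omega'})\le4n\delta+\eta/4.\tag{3}$$

*Independent locations give similar outputs.* The step $2\sigma\bar g$ is independent of $\omega$, and is Gaussian with covariance $(4/m)I$. The characters of $\mathbf T$ are indexed by $z\in\Lambda$. Averaging over the step multiplies a nonconstant character by
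$$e^{-8\pi^2|z|^2/m}\le e^{-8\pi^2/25}<1/2 .$$
Let $\omega''$ be uniform and independent of $\omega$. For a set $A\subseteq\mathbf T$ of measure $\alpha$, Parseval's identity gives $\Pr[\omega\in A,\ \omega'\in A]\le\alpha^2+\frac12\alpha(1-\alpha)$. Therefore
$$\mathbf E|1_A(\omega)-1_A(\omega'')|=2\alpha(1-\alpha)\le2\,\mathbf E|1_A(\omega)-1_A(\omega')| .$$
Integrate this over the level sets of $\omega\mapsto Q_\omega(h)$, and sum over the outputs $h$. With (3), we get
$$\mathbf E\,\mathrm{TV}(Q_\omega,Q_{\omega''})\le8n\delta+\eta/2.\tag{4}$$

*The error.* When $\omega$ is uniform, the points $a$ and $b$ are independent and identically distributed. So $y$ is independent of $x$ in the mixture of the $P_\omega$, and every fixed labelling $h$ has $\mathbf E_\omega\,\mathrm{err}_{P_\omega}(h)=1/2$. The same holds for $h$ drawn from $Q_{\omega''}$. By (4), drawing $h$ from $Q_\omega$ instead gives expected error at least $\frac12-8n\delta-\eta/2$.

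By (2), replacing $P_\omega$ with $P'_\omega$ in the $n$ training examples and the one test example changes this by at most $\eta/2$. The first claim follows, with $P=P'_\omega$ for some $\omega$.

*The logistic loss.* Given a real-valued output $h$, label each of the finitely many vectors $x$ as $+1$ with probability $1/(1+e^{-h(x)})$. This post-processing preserves privacy. By Jensen's inequality, the expected accuracy of the labelling is at least $\exp(-\mathbf EL_P(h))$. The first claim therefore gives a distribution $P$ with
$$\mathbf EL_P(h)\ge-\log(\tfrac12+8n\delta+\eta)\ge\log2-16n\delta-2\eta .$$

*One space for all parameters.* Let $W$ be the $\ell_q$-direct sum of the spaces above, over all positive integer values of $n$, $\epsilon$ and $1/\eta$. It is separable and $q$-Clarkson. Each summand embeds isometrically in $W$, and its dual embeds isometrically in $W^*$, with the pairing preserved. Other values of $\epsilon$ and $1/\eta$ are handled by rounding up. $\square$

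The proof also shows that, in finite dimensions, the private sample complexity admits no bound in terms of $q$, the margin, the accuracy and $\epsilon$ alone when $\delta=o(1/n)$.

## 6 Results for Expander Graphs

The preceding proof placed an expanding random walk inside a uniformly convex space. The same can be done with graphs of bounded degree. We write $d$ for graph distance.

**Theorem 4** *Let $q>2$. Let $\Gamma_1,\Gamma_2,\dots$ be finite connected graphs, with degrees at most $\Delta$ and girth tending to infinity. Then they embed coarsely into a Banach space $W$ with a $q$-Clarkson norm. That is, there are maps $\psi_k:\Gamma_k\to W$ and a function $\rho$ with $\rho(s)\to\infty$ as $s\to\infty$, such that for all $k$ and all vertices $u,v$ of $\Gamma_k$,*
$$\rho(d(u,v))\le\|\psi_k(u)-\psi_k(v)\|\le d(u,v).$$

PROOF: Fix a scale $R\ge3$. Put $t=d/R$ and $\mu_0=R\log(2\Delta)$, and take an integer $N\ge\max(N_0(q,\mu_0),R^2)$. We claim that $t$ is $(\mu_0,N)$-admissible on each graph whose girth exceeds $(N+1)^2R\log N$.

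If $\mu\ge\mu_0$, the off-diagonal entries in a row of $E_\mu$ sum to at most $\sum_{j\ge1}\Delta^j(2\Delta)^{-j}=1$. So $E_\mu$ is PSD, and (G) holds.

For (L), let $|F|\le N+1$ and $\mu\ge1$. Join each pair in $F$ at distance at most $R\log N$ by a shortest path. The union of these paths has fewer edges than the girth, so it is a forest. Retain each of its edges independently with probability $e^{-\mu/R}$. The matrix of connection probabilities on $F$ is PSD, since it is an average of matrices made of all-ones blocks.

This matrix agrees with $E_\mu$ on the pairs at distance at most $R\log N$. On every other pair, both entries lie in $[0,1/N]$. The difference has absolute row sums at most one, and hence operator norm at most one. This proves (L).

Theorem 2 now gives a map $u\mapsto f_u$ into a $q$-Clarkson space, with $\|f_u\|\le9$ and
$$\|f_u-f_v\|\le17(3/R)^{\theta/4}\ \text{ if }d(u,v)=1,\qquad \|f_u-f_v\|\ge\tfrac14\ \text{ if }d(u,v)\ge R.\tag{5}$$
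The first bound is part 3 with $\zeta=1/R$. The second follows from parts 1 and 2, since $f_u(u)-f_v(u)\ge0.98-e^{-1}>\sqrt5/4$.

Choose $R_1<R_2<\cdots$ so that the first bound in (5) is at most $2^{-j}$ at scale $R_j$. Let $\psi_k$ be the $\ell_q$-direct sum of the maps at those scales $R_j$, $j\le k$, for which $\Gamma_k$ meets the girth requirement. It is 1-Lipschitz.

For each $j$, all but finitely many of the graphs use all of the first $j$ scales. In these graphs, $d(u,v)\ge R_j$ implies $\|\psi_k(u)-\psi_k(v)\|\ge j^{1/q}/4$. The finitely many other graphs have bounded diameter. So the required function $\rho$ exists. Take $W$ to be the $\ell_q$-direct sum of all the spaces used. $\square$

A sequence of $\Delta$-regular graphs with sizes tending to infinity is an *expander with respect to $W$* if there is a constant $C$ such that
$$\mathbf E_{u,v}\|\psi(u)-\psi(v)\|^2\le C\,\mathbf E_{\{u,v\}\text{ an edge}}\|\psi(u)-\psi(v)\|^2\tag{6}$$
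for every graph in the sequence and every map $\psi$ into $W$. On the left, $u$ and $v$ are independent uniform vertices. An ordinary expander satisfies (6) for Hilbert space. A *super-expander* satisfies it for every uniformly convex space [19].

**Corollary 6** *No sequence of $\Delta$-regular graphs with unbounded girth is a super-expander. In particular, some expanders are not super-expanders. Moreover, for every $q>2$ there is a $q$-Clarkson space whose unit ball is not uniformly homeomorphic to any subset of a Hilbert space.*

PROOF: Inequality (6) forces connectivity. Pass to a subsequence with girth tending to infinity. Since the degrees are bounded, the distance between two random vertices tends to infinity in probability. The maps of Theorem 4 therefore violate (6) for every $C$. Expanders of fixed degree with girth tending to infinity exist by [18].

For the last claim we follow Ozawa's argument [21]. Take the space built in Theorem 4 for these expanders, and compose the maps $u\mapsto f_u/9$ with a supposed uniform homeomorphism into Hilbert space. By (5), as $R\to\infty$ the images of edges have length tending to zero, while pairs at distance at least $R$ stay a fixed distance apart. On sufficiently large graphs, this contradicts (6) for Hilbert space. $\square$

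The last statement also answers negatively the question of whether the unit ball of every separable, infinite-dimensional, uniformly convex space is uniformly homeomorphic to that of $\ell_2$; see [6, Chapter 9] for background.

## 7 Conclusion

Regularization by a $q$-Clarkson norm always gives low sensitivity and dimension-free learning. At $q=2$, dimension-free private learning is possible as well. For every $q>2$, we have constructed a space in which private learning with $\delta=o(1/n)$ fails at every sample size. So the connection between regularization and privacy found in [10] depends on more than the uniform convexity that bounds the sensitivity.

Two questions remain. Our construction does not cover non-Euclidean norms whose square is strongly convex with respect to the norm itself, with a smaller constant than in Hilbert space. We do not know whether all of these permit dimension-free private learning. Also, the dimension in Theorem 3 grows very quickly with $n$, and we have not determined the worst-case private sample complexity as a function of the dimension.

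## Appendix

This appendix contains the three deferred proofs.

PROOF: (Of Lemma 1) For an integer $b\ge1$, consider the usual majority-amplification polynomial
$$T_b(z)=\sum_{j=b}^{2b}\binom{2b}{j}z^j(1-z)^{2b-j}.$$
It is divisible by $z^b$, and $T_b(1)=1$. The absolute values of its coefficients sum to at most $\sum_j\binom{2b}j2^{2b-j}\le9^b$. On $[0,1]$ it takes values in $[0,1]$, and
$$1-T_b(z)\le4^b(1-z)^b,\qquad 0\le T_b'(z)=b\binom{2b}{b}z^{b-1}(1-z)^b\le b\,4^b(1-z)^b .$$

Define
$$\varphi_i(t)=e^{-t}\prod_{j=1}^iT_{2^j}\big(e^{-\kappa t/2^j}\big).$$
Clearly $\varphi_i(0)=1$. Each factor in the product is a sum of exponentials with exponents at least $\kappa$, which proves (b). Multiplying the coefficient bounds gives $A_i\le9^{2^{i+1}-2}$, which proves (c).

Since $e^{-t}t^b\le(b/e)^b$ for $t\ge0$,
$$e^{-t}\,4^b\big(1-e^{-\kappa t/b}\big)^b\le e^{-t}(4\kappa t/b)^b\le(4\kappa/e)^b\le\beta^b.\tag{7}$$
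Hence $0\le\varphi_{j-1}-\varphi_j\le\beta^{2^j}$, and summing proves (d). Finally, the product rule, the bound on $T_b'$ and (7) give $|\varphi_i'|\le1+\kappa\sum_{j\ge1}\beta^{2^j}\le2$. This completes (a). $\square$

PROOF: (Of Lemma 4) Put $\varrho=\sqrt m/10$. Distinct points of a coset of $\Lambda$ are at least $2\varrho$ apart. So any vector of length less than $\varrho$ is the unique shortest vector in its coset.

For (L), let $|F|\le N+1$ and $\mu\ge1$. Join two points of $F$ if their distance is at most $\varrho/(N+1)$. Lift a spanning tree of each connected component to $\mathbf R^m$, preserving the lengths of its edges. Two lifted points of one component are less than $\varrho$ apart, so their Euclidean distance equals their distance in $\mathbf T$.

The Gaussian kernel is PSD on Euclidean space, so the block of $E_\mu$ on each component is PSD. Entries between different components are at most $\exp(-\varrho^2/((N+1)^2R^2))$, which is at most $1/N$ for large $m$. These entries form a matrix of operator norm at most one. This proves (L).

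For (G), let $\mu\ge300R^2$, and define
$$G_\mu(u,v)=\sum_{z\in u-v+\Lambda}e^{-\mu|z|^2/R^2}.$$
A periodized Gaussian has positive Fourier coefficients, so $G_\mu$ is PSD. One shortest vector of the coset contributes $E_\mu(u,v)$, and every other vector has length at least $\varrho$.

The open balls of radius $\varrho$ about the points of a coset are disjoint. Comparing volumes, at most $(j+2)^m$ of these points have length less than $(j+1)\varrho$. Since $j+2\le e^{2j}$ for $j\ge1$,
$$0\le G_\mu(u,v)-E_\mu(u,v)\le\sum_{j\ge1}(j+2)^me^{-3j^2m}\le\sum_{j\ge1}e^{-jm}.$$
This is at most $1/N$ for large $m$. $\square$

PROOF: (Of Lemma 5) Let $D=(z_1,\dots,z_n)\sim P^n$, and put $p_i=\mathbf E[p_D\mid z_1,\dots,z_i]$. Thus $p_0=Q$ and $p_n=p_D$. Averaging Definition 2 over the later examples, and over an independent replacement for $z_i$, gives $p_i(A)\le e^\epsilon p_{i-1}(A)+\delta$ for every set $A$.

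Apply this to $B_i=\{h:p_i(h)>2e^\epsilon p_{i-1}(h)\}$. We get $p_i(B_i)\le\frac12p_i(B_i)+\delta$, so $p_i(B_i)\le2\delta$. The set $B_i$ depends only on $z_1,\dots,z_i$. Hence the output $h=M(D)$ lies in some $B_i$ with probability at most $2n\delta$. If it lies in none, then $p_D(h)\le CQ(h)$, where $C=(2e^\epsilon)^n$.

Write $p_D=p_D'+p_D''$, where $p'_D(h)=p_D(h)$ if $p_D(h)\le CQ(h)$, and $p'_D(h)=0$ otherwise. We have shown that $\mathbf E\sum_hp''_D(h)\le2n\delta$. Also,
$$\operatorname{Var}p_D'(h)\le CQ(h)\,\mathbf Ep_D(h)=CQ(h)^2 .$$
Treating the two parts separately, and using the independence of $D_1,\dots,D_k$,
$$\sum_h\mathbf E\Big|\frac1k\sum_{j=1}^kp_{D_j}(h)-Q(h)\Big|\le\sum_hQ(h)\sqrt{C/k}+4n\delta=\sqrt{C/k}+4n\delta .$$
The expected total variation distance is half of the left side. $\square$
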